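# The Law of Large Numbers Is Equivalent to Learning on Average for Exchangeable Convex Non-additive Probabilities with Finitely Many Outcomes

Claude

*Autonomous unpublished manuscript*

SUMMARY: We study an infinite sequence of draws with finitely many possible values, described by an exchangeable convex non-additive probability. The priors in its core need not be exchangeable. We prove that the sample averages converge with probability one if and only if every prior in the core learns on average: under that prior, almost surely, its forecasts of the next draw approach the limiting frequencies outside a set of dates of density zero. More generally, the probability of convergence equals the infimum over the core of the probability of learning. The main tool is an extension of Sudakov's minoration to submodular set functions. It also gives a second equivalence, which needs convexity but no symmetry: a single forecaster can agree on average with all the priors exactly when diversification removes the uncertainty from a random long-short portfolio. Both equivalences fail without convexity. Finally, in the exchangeable case with all iid laws in the core, we determine when Dempster-Shafer updating on the full history learns on average. This requires strictly more than the law of large numbers.

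## 1. Introduction

A person who bets on Ellsberg's (1961) urn does not know its composition. Schmeidler (1989) represents her aversion to this uncertainty by a convex non-additive probability. She then evaluates each bet by its least expected value over a set of priors, the core. It is natural to ask how much of her uncertainty survives a long sequence of draws.

Dow and Werlang (1993) raised this question for exchangeable beliefs, with two applications in mind: diversification and learning. They contrasted repeated draws from one urn with single draws from many urns. In the second case the sample averages need not converge. In the first, which they modelled by a core of iid laws, the averages converge with probability one, and with two colours Dempster-Shafer updating discovers the composition.

We take up the converse question. Suppose we know only that the agent's beliefs are symmetric in the draws, and that she is sure the averages will converge. Must there be a distribution for her to learn? There seems to be a third possibility besides one urn and many urns. The balls might come from a machine that keeps the colours balanced while following a hidden pattern, as a pseudorandom generator does. The frequencies would then converge, but they would be poor forecasts compared with those of someone who knew the pattern. A symmetric set of priors can easily allow for this.

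Our main result is that a convex non-additive probability cannot, when there are finitely many outcomes. If the averages converge with probability one, then so does the whole empirical distribution. Every sequence of events that is exponentially rare under all iid laws then occurs only finitely often, and the forecasts of every prior in the core converge on average to the limiting frequencies. If the averages converge only with some probability, these conclusions hold with exactly that probability (Theorems 3 and 4). Learning is meant here prior by prior. We do not claim that the set of all posteriors after a given history shrinks to a point.

The two applications turn out to be the same problem, even without exchangeability. For any convex non-additive probability on finitely many draws, the unavoidable forecasting error is bounded above and below in terms of the price spread of a random long-short portfolio (Theorem 2). This spread depends only on the expected values that the priors assign to single draws. Under convexity, therefore, uncertainty about the marginals controls uncertainty about the joint distribution.

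The laws of large numbers of Marinacci (1999) and Maccheroni and Marinacci (2005) assume independence and locate the limit points of the averages. Marinacci (2002), Epstein and Schneider (2007), Marinacci and Massari (2019) and Massari and Newton (2020) study learning from a given family of likelihoods. Zimper (2011) compares updating rules for neo-additive capacities. De Cooman, Quaeghebeur and Miranda (2009) extend de Finetti's (1937) theorem to the case where each prior is exchangeable, which is much stronger than symmetry of the set of priors (de Cooman and Miranda (2007)). Epstein and Seo (2010, 2015) obtain representations under the weaker symmetry together with further axioms. We assume no likelihoods, no independence and no further axiom.

The closest mathematical precedent concerns belief functions, which are generated by random sets of sequences. Vapnik and Chervonenkis (1971) showed that a uniform law of large numbers holds exactly when the expected logarithm of the number of patterns is sublinear. For belief functions, Theorem 2 is close to Sudakov's (1971) minoration applied to the random set. A general convex non-additive probability has no such set whose elements could be counted, and Theorem 1 takes the place of counting.

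We begin with that comparison theorem and its consequence for diversification (Theorems 1 and 2). We then add exchangeability (Theorems 3 and 4), and end with the Dempster-Shafer rule (Theorem 5).

## 2. Learning under Knightian Uncertainty

Throughout, $\Omega$ is a subset of $[0,1]$ with $m\ge2$ elements, and $d$ is the least distance between two of them. The draws $X_1,X_2,\dots$ are the coordinates of $\Omega^\infty$. For a finite set $I$ of dates, $S_I$ is the average of the draws in $I$ and $L_I$ is their empirical distribution. When $I=\{1,\dots,n\}$ we write $S_n$ and $L_n$. The norm $\|\cdot\|$ is Euclidean, $H$ is entropy and $D$ is relative entropy.

**Definition** A *convex non-additive probability* is an increasing function $P$ on the cylinder sets, with $P(\emptyset)=0$ and $P(\Omega^\infty)=1$, whose conjugate $V(A)=1-P(A^c)$ is *submodular*:
$$V(A\cup B)+V(A\cap B)\le V(A)+V(B).$$
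Its *core* $C(P)$ is the weakly compact set of probability measures $q$ with $q\le V$ on cylinder sets. We call these measures *priors*. We say that $P$ is *exchangeable* if it is invariant under finite permutations of the dates.

We use the greedy construction of Edmonds (1970) and Shapley (1971):

(G) Let $W$ be increasing and submodular on the subsets of a finite set, with $W(\emptyset)=0$. For every real function $f$ there is a measure $q\le W$ with $q(f>u)=W(f>u)$ for all real $u$.

By compactness, (G) holds for $V$, with $q\in C(P)$, whenever $f$ depends on finitely many draws. Hence the marginals of $C(P)$ on $\Omega^n$ form the core of the restriction of $P$. We extend $P$ and $V$ to Borel sets by
$$P(A)=\inf_{q\in C(P)}q(A),\qquad V(A)=\sup_{q\in C(P)}q(A),$$
and write $\bar E[f]=\sup_{q\in C(P)}E_q[f]$. The symbols $\Pr$ and $\mathbb E$ refer to auxiliary randomizations, which have ordinary probabilities.

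We also use the method of types (Cover and Thomas (2006), Section 11.1). Words of length $n$ have at most $(n+1)^m$ empirical distributions. A word with empirical distribution $p$ has between $(n+1)^{-m}e^{nH(p)}$ and $e^{nH(p)}$ rearrangements, each of probability $e^{-nH(p)}$ under the iid law $p^n$. Consequently, for $A\subset\Omega^n$, $y\in\Omega^n$ and a uniformly random permutation $\pi$ of the dates,
$$\Pr(y\in\pi A)\le(n+1)^m\max_p p^n(A).\tag{1}$$

**Lemma 1** On Borel sets, $V$ is submodular and continuous along increasing unions.

Proof. Continuity holds for any supremum of measures. For closed $F$, let $F_n$ be the smallest set containing $F$ that depends on the first $n$ draws. Weak compactness gives $V(F_n)\downarrow V(F)$, so $V$ is submodular on closed sets.

Now take Borel sets $A,B$ and priors $q,q'$. Choose closed $F\subset A$ and $F'\subset B$ such that $A\setminus F$ and $B\setminus F'$ have $(q+q')$-measure below $\varepsilon$. Then
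$$q(A\cup B)+q'(A\cap B)\le V(F\cup F')+V(F\cap F')+4\varepsilon\le V(A)+V(B)+4\varepsilon.$$

QED.

The next lemma is a known form of Slepian's (1962) inequality; see Müller (2001).

**Lemma 2** Let $W$ be submodular on the subsets of a finite set $T$. Let $G,G'$ be centred Gaussian vectors indexed by $T$, with equal variances and $\mathbb E\,G_xG_y\le\mathbb E\,G'_xG'_y$ for all $x,y$. Then, for every $c$,
$$\mathbb E\,W(\{x:G'_x>c\})\le\mathbb E\,W(\{x:G_x>c\}).$$

Proof. Let $h:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivatives. Let $F(z)$ be the expected value of $W$ on a random set that contains each $x$ independently with probability $h(z_x)$. Submodularity gives $\partial_x\partial_yF\le0$ for $x\ne y$. Taking $G,G'$ independent, Gaussian integration by parts gives
$$\frac{d}{ds}\,\mathbb E\,F(\sqrt s\,G+\sqrt{1-s}\,G')=\frac12\sum_{x\ne y}(\mathbb E\,G_xG_y-\mathbb E\,G'_xG'_y)\,\mathbb E\,\partial_x\partial_yF\ge0 .$$
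Thus $\mathbb E\,F(G')\le\mathbb E\,F(G)$. Let $h$ increase to the indicator of $(c,\infty)$.

QED.

From now on $g_1,g_2,\dots$ are independent standard normal variables.

**Theorem 1 (Comparison with a Random Half-space)** Let $T$ be a finite subset of $\mathbb R^n$ with $\|x\|^2\le n$ on $T$. Let $W$ be increasing and submodular on the subsets of $T$, with $W(\emptyset)=0$ and $W(T)\le1$. Let $0<r\le\sqrt n$ and $t>0$, and let $B$ be a random subset of $T$ such that
$$\Pr(\operatorname{dist}(x,B)<r)\le e^{-t}\quad\text{for all }x\in T.$$
Then, with $u=r\sqrt t/9$ and $g=(g_1,\dots,g_n)$,
$$\mathbb E\,W(B)\le\mathbb E\,W(\{x:\langle g,x\rangle>u\})+5e^{-u^2/2n}.$$

[The first term on the right has coefficient one. This will allow us to apply the theorem infinitely many times in succession.]

Proof. Take $N=\lfloor e^{t/2}\rfloor+1$ independent copies $B_1,\dots,B_N$ of $B$, and let
$$T_l=\{x\in B_l:\operatorname{dist}(x,B_k)\ge r\text{ for all }k\ne l\}.$$
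Points of different sets $T_l$ are at distance at least $r$. Given $B_l$, use (G) to choose $q\le W$ with $q(B_l)=W(B_l)$. Each point of $B_l$ is left out of $T_l$ with conditional probability at most $(N-1)e^{-t}\le e^{-t/2}$. Since $W(T_l)\ge q(T_l)$,
$$\mathbb E\,W(T_l)\ge\mathbb E\,W(B)-e^{-t/2}.\tag{2}$$

Let $g_0,Z_0,\dots,Z_N$ be further standard normal variables, with all the normal variables independent of each other and of the sets. For $x\in T_l$ put
$$G_x=\langle g,x\rangle+g_0\sqrt{n-\|x\|^2},\qquad G'_x=Z_0\sqrt{n-r^2/2}+Z_l\,r/\sqrt2 .$$
All variances equal $n$. The covariance of $G'_x$ and $G'_y$ is $n$ within one set $T_l$ and $n-r^2/2$ between two sets. The covariance of $G_x$ and $G_y$ is at most $n-\|x-y\|^2/2$. Lemma 2 applies on $\bigcup_lT_l$, conditionally on the sets, and gives
$$\mathbb E\,W(G'>2u)\le\mathbb E\,W(G>2u)\le\mathbb E\,W(\langle g,x\rangle>u)+\Pr(g_0\sqrt n>u).\tag{3}$$

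Let $l^*$ be the index of the largest of $Z_1,\dots,Z_N$. It is independent of the sets. If $Z_{l^*}\ge\sqrt t/2$ and $Z_0\sqrt n\ge-u$, then $G'\ge 9u/\sqrt8-u>2u$ on $T_{l^*}$.

For $s\ge0$, integrating the normal density with the bound $(s+z)^2\le2s^2+2z^2$ gives $\Pr(Z_1\ge s)\ge e^{-s^2}/3$. Hence
$$\Pr(Z_{l^*}<\sqrt t/2)\le\exp(-Ne^{-t/4}/3)\le3e^{-t/4}.$$
Together with (2), this yields
$$\mathbb E\,W(G'>2u)\ge\mathbb E\,W(B)-e^{-t/2}-3e^{-t/4}-\Pr(Z_0\sqrt n<-u).$$
Combine this with (3). The two normal tails add up to at most $e^{-u^2/2n}$, and $u^2/2n\le t/4$.

QED.

For a finite set $I$ of dates let
$$M_I=\frac1{|I|}\sum_{i\in I}g_iX_i,$$
and write $M_n$ when $I=\{1,\dots,n\}$. This is the payoff of a portfolio with random long and short positions. Quantities such as $V(M_n>u)$ and $\bar E[M_n]$ are computed with the positions held fixed.

For $0<b\le1$ define
$$a(b)=2b\log(em/b),\qquad\psi(b)=(d/9)\,b\sqrt{\log(em/b)},$$
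and let $a(0)=\psi(0)=0$. Both functions are continuous and strictly increasing.

**Lemma 3** Let $W$ be as in Theorem 1, with $T=\Omega^n$. If $B$ is a random subset of $\Omega^n$ with $\Pr(y\in B)\le e^{-na(b)}$ for all $y$, where $0<b\le1$, then
$$\mathbb E\,W(B)\le\mathbb E\,W(M_n>\psi(b))+5e^{-n\psi(b)^2/2}.$$

Proof. Let $r=d\sqrt{bn}$. Words at distance less than $r$ from a given word differ from it in at most $bn$ places. Their number is at most
$$\sum_{j\le bn}\binom njm^j\le(m/b)^{bn}(1+b)^n\le e^{na(b)/2}.$$
So Theorem 1 applies with $t=na(b)/2$, which gives $u=n\psi(b)$.

QED.

We can now compare diversification with learning.

**Definition** The *portfolio spread* and the *forecasting error* at horizon $n$ are
$$w_n=\mathbb E\,\bar E[M_n],\qquad\rho_n=\frac1n\min_\mu\max_{q\in C(P)}D_n(q\|\mu).$$
Here $\mu$ ranges over all probability measures, and $D_n$ is the relative entropy of the laws of the first $n$ draws.

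A risk-neutral agent neither buys nor sells $M_n$ at prices between $-\bar E[-M_n]$ and $\bar E[M_n]$ (Dow and Werlang (1992)). The mean length of this interval is $2w_n$. By the chain rule, $D_n(q\|\mu)/n$ is the expected divergence between the one-step forecasts of $q$ and $\mu$, averaged over the dates. Thus $\rho_n$ measures how well one forecaster can agree with all the priors.

The prior given by (G) for $M_n$ maximizes the expectation of every increasing function of $M_n$. For any fixed prior $q_0$ we therefore have $\bar E[M_n]=\bar E[M_n^+]+\bar E[-M_n^-]\ge\bar E[M_n^+]-E_{q_0}[M_n^-]$. It follows that
$$\int_0^\infty\mathbb E\,V(M_n>u)\,du=\mathbb E\,\bar E[M_n^+]\le w_n+n^{-1/2}.\tag{4}$$

**Theorem 2 (Diversification and Forecasting, without Exchangeability)** Let $P$ be any convex non-additive probability on $\Omega^\infty$, with $\Omega$ finite, and put $\eta=\min\{1,w_n+n^{-1/2}\}$. Then
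$$w_n^2/2\le\rho_n\le c_\Omega\,\eta\sqrt{\log(e/\eta)},$$
where $c_\Omega$ depends only on $\Omega$. In particular, $\rho_n\to0$ if and only if $w_n\to0$.

[If $\rho_n\to0$, one forecaster serves for all horizons: mix the optimal measures with weights $1/n(n+1)$. The logarithmic factor is needed. For complete ignorance among the binary words with at most $bn$ ones, with $b$ small and $n$ large, $\rho_n$ is of order $b\log(1/b)$ and $w_n$ is of order $b\sqrt{\log(1/b)}$.]

Proof. For $\lambda\ge0$, the variational inequality for relative entropy gives
$$\lambda nE_q[M_n]\le D_n(q\|\mu)+\log E_\mu[e^{\lambda nM_n}].$$
Take the optimal $\mu$, maximize over $q$ and average over $g$. By Jensen's inequality, $\lambda w_n\le\rho_n+\lambda^2/2$. The choice $\lambda=w_n\ge0$ proves the lower bound.

For the upper bound we may assume $\eta<1$, because $\rho_n\le\log m$. The core on $\Omega^n$ is a polytope, and the maximum defining $\rho_n$ is attained at one of its vertices $q_\theta$. By the redundancy-capacity theorem (Cover and Thomas (2006), Theorem 13.1.1), there is a distribution of $\theta$ such that $n\rho_n=\mathbb E\,D(q_\theta\|\mu)$, where $\mu=\mathbb E\,q_\theta$. Draw $\theta$, then draw a word $Y$ from $q_\theta$, and put
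$$\iota=\frac1n\log\frac{q_\theta(Y)}{\mu(Y)+m^{-n}} .$$
Then $\iota\le\log m<a(1)$, and Jensen's inequality gives $\mathbb E\,\iota\ge\rho_n-(\log2)/n$. Define $\beta\in[0,1]$ by $a(\beta)=\iota^+$.

For $b>0$, consider the random set
$$B=\{y:q_\theta(y)>e^{na(b)}(\mu(y)+m^{-n})\}.$$
By Markov's inequality it satisfies the hypothesis of Lemma 3. Therefore
$$\Pr(\beta>b)=\mathbb E\,q_\theta(B)\le\mathbb E\,V(B)\le\mathbb E\,V(M_n>\psi(b))+5e^{-n\psi(b)^2/2}.$$
Integrating against $d\psi(b)$ and using (4), we get $\mathbb E\,\psi(\beta)\le w_n+8n^{-1/2}\le8\eta$.

The ratio $a(b)/\psi(b)=(18/d)\sqrt{\log(em/b)}$ is decreasing. For every $b_0\in(0,1]$, then,
$$\rho_n-\frac{\log2}n\le\mathbb E\,a(\beta)\le a(b_0)+\frac{144\,\eta}d\sqrt{\log(em/b_0)} .$$
Take $b_0=\eta/\sqrt{\log(e/\eta)}$. Since $\log(em/b_0)\le(2+\log m)\log(e/\eta)$ and $1/n\le\eta$, the result follows.

QED.

For the next three lemmas, $P$ is convex and exchangeable. Define
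$$\gamma=\sup_{\varepsilon>0}\ \limsup_{n\to\infty}\ \mathbb E\,V(M_n>\varepsilon).$$
One may read $\gamma$ as the upper probability that diversification fails. Lemma 3, with $b$ small, shows that for random sets $B_n\subset\Omega^n$ and any $c>0$,
$$\max_y\Pr(y\in B_n)\le e^{-cn}\text{ for all large }n\quad\Longrightarrow\quad\limsup_n\mathbb E\,V(B_n)\le\gamma.\tag{5}$$

Let $\mathcal N$ be the event that, for all integers $s\ge0$ and $k\ge1$, the averages $S_n$ diverge along the dates $n=2^{s+kj}$, $j=0,1,\dots$. We first show that a failure of diversification produces this kind of divergence.

**Lemma 4** $V(\mathcal N)\ge\gamma$.

Proof. Fix $\varepsilon>0$. By exchangeability, $V(M_n>\varepsilon)$ is unchanged if $g_1,\dots,g_n$ are put in increasing order. Their empirical quantile function converges almost surely in $L^1(0,1)$ to the normal quantile function. Approximate the latter within $\varepsilon/4$ by a step function with $K$ equal steps, whose values $c_1,\dots,c_K$ sum to zero.

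Let $J_l=\{i:(l-1)/K<i/n\le l/K\}$ and $f(s_1,\dots,s_K)=\sum_lc_ls_l/K$. Then
$$\mathbb E\,V(M_n>\varepsilon)\le V\big(f(S_{J_1},\dots,S_{J_K})>\varepsilon/2\big)+o(1).$$
Let $\alpha$ be the upper limit of the right side, and pass to a subsequence along which it is the limit. Choose priors $q^{(n)}$ attaining these values of $V$. After averaging, we may suppose $q^{(n)}$ invariant under permutations within each $J_l$.

Write the draws in $J_l$ as row $l$ of an array. Along a further subsequence, the finite-dimensional laws converge to those of an array with $K$ infinite exchangeable rows. By de Finetti's theorem, the averages of row $l$ converge almost surely to some $Y_l$.

Under $q^{(n)}$, the average of the first $h$ entries of row $l$ differs from $S_{J_l}$ by at most $1/h$ in mean square. Hence $(S_{J_l})_l$ converges in law to $(Y_l)_l$, and $f(Y_1,\dots,Y_K)\ge\varepsilon/2$ with probability at least $\alpha$. On this event the $Y_l$ are not all equal.

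Now form a single sequence from the array. Fill date 1 from row 1. For $r\ge0$, fill the dates in $(2^{r^2},2^{(r+1)^2}]$ with the next unused entries of the row $l(r)\equiv r\pmod K$. Each finite segment of this sequence is a limit in law of distinct draws under the priors $q^{(n)}$. Since $P$ is exchangeable, the law of the sequence belongs to the core.

Almost surely, $S_n-Y_{l(r)}\to0$ as $r\to\infty$, uniformly over $2^{r^2+r}\le n\le2^{(r+1)^2}$. For fixed $s,k$ and all large $r$, this range contains a date $2^{s+kj}$. So our prior gives $\mathcal N$ probability at least $\alpha$.

QED.

Next we need to control infinitely many dates at once.

**Lemma 5** Fix $\varepsilon>0$ and an integer $\kappa\ge2$. For $h\ge1$ put $n_j=h\kappa^j$. Let $U_h$ be the event that, for some $j\ge0$,
$$\|L_{n_j}-L_h\|>\varepsilon\quad\text{or}\quad M_{(n_j,n_{j+1}]}>\varepsilon .$$
Then $\limsup_{h\to\infty}\mathbb E\,V(U_h)\le\gamma$.

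Proof. For a finite set $J$ of dates after $h$, let $Z_J=(M_J,\ L_J-L_h)$. This is an average over $i\in J$ of vectors whose squared norms are at most $g_i^2+2$. For $j\ge1$ put
$$J_j=(h,n_j],\qquad\delta_j=|J_j|^{-1/3},\qquad\varepsilon_j=\varepsilon/6+\sum_{i<j}\delta_i,\qquad A_j=\{\|Z_{J_j}\|>\varepsilon_j\}.$$
Since $|J_j|\ge2^{j-1}h$, we have $\sum_j\delta_j\le5h^{-1/3}$. So for large $h$ all $\varepsilon_j$ are at most $\varepsilon/3$.

If no $A_j$ occurs, then $\|L_{n_j}-L_h\|\le\varepsilon/3$ and $|M_{(n_j,n_{j+1}]}|\le\frac{\kappa+1}{\kappa-1}\cdot\frac\varepsilon3\le\varepsilon$ for all $j$. Thus $U_h\subset\bigcup_jA_j$. Adding the events one at a time and using submodularity,
$$V(U_h)\le V(A_1)+\sum_{j\ge1}\big[V(A_{j+1})-V(A_{j+1}\cap A_j)\big].\tag{6}$$

Fix $j$. Let $J$ be a uniformly random subset of $J_{j+1}$ of size $|J_j|$, independent of $g$, and let $A'=\{\|Z_J\|>\varepsilon_j\}$. Both $V$ and the law of $g$ are invariant under permutations of $J_{j+1}$. Hence
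$$\mathbb E\,V(A_{j+1}\cap A_j)=\mathbb E\,V(A_{j+1}\cap A').$$
Given $g$, choose a prior $q$ with $q(A_{j+1})=V(A_{j+1})$. On $A_{j+1}\setminus A'$ we have $\|Z_J-Z_{J_{j+1}}\|>\delta_j$. For fixed $g$ and fixed draws, Chebyshev's inequality for sampling without replacement bounds the probability of this by
$$\frac1{|J_j|\,\delta_j^2}\cdot\frac1{|J_{j+1}|}\sum_{i\in J_{j+1}}(g_i^2+2).$$
This bound has expectation $3\delta_j$. Since $V(A_{j+1}\cap A')\ge q(A_{j+1}\cap A')$, the $j$-th bracket in (6) has expectation at most $3\delta_j$. Therefore
$$\mathbb E\,V(U_h)\le\mathbb E\,V(A_1)+15h^{-1/3}.$$

Finally, $A_1$ depends on the first $\kappa h$ draws. Apply an independent uniform permutation of these dates to it, which leaves $V(A_1)$ unchanged. A fixed word belongs to the resulting random set with probability exponentially small in $h$, uniformly in the word. Indeed, $M_{J_1}$ is conditionally normal with variance at most $1/h$. Also, $L_h$ and $L_{J_1}$ both concentrate at the empirical distribution of the word, by Hoeffding's (1963) inequality for sampling without replacement. Now apply (5).

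QED.

**Lemma 6** Fix integers $s\ge0$ and $k\ge1$, and let $n_j=2^{s+kj}$ and $I_j=(n_j,n_{j+1}]$. Let $F_j$ be an event depending only on the draws in $I_j$. Suppose that, for some $c>0$ and all large $j$, every iid law gives $F_j$ probability at most $e^{-c|I_j|}$. Then
$$V(L_{n_j}\text{ diverges, or }F_j\text{ occurs infinitely often})\le\gamma .$$

Proof. Let $\pi_j$ be independent uniform permutations of the blocks $I_j$, independent of $g$. Take $b>0$ with $a(b)<c$, and put $\varepsilon=\psi(b)$. By (1), the random sets $\pi_jF_j\subset\Omega^{I_j}$ satisfy the hypothesis of Lemma 3 for all $j\ge i$, once $i$ is large.

For $l>i$, let $O$ be the event that $\|L_{n_j}-L_{n_i}\|>\varepsilon$ for some $j$ with $i<j\le l$. Permutations within blocks leave $O$ unchanged. So
$$V(O\cup F_i\cup\dots\cup F_l)=\mathbb E\,V(O\cup\pi_iF_i\cup\dots\cup\pi_lF_l).$$

We replace the sets $\pi_jF_j$ by $\{M_{I_j}>\varepsilon\}$, one at a time. At step $j$, the union $U$ of the other events is independent of $\pi_j$ and of the weights in $I_j$. Given $U$, the function
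$$W(A)=V(A\cup U)-V(U),\qquad A\subset\Omega^{I_j},$$
is increasing, submodular, at most one, and zero on the empty set. By Lemma 3, the expectation before the replacement exceeds the one after it by at most $5e^{-|I_j|\varepsilon^2/2}$.

After all the replacements, the union is contained in the event $U_{n_i}$ of Lemma 5, with $\kappa=2^k$. Hence
$$V(O\cup F_i\cup\dots\cup F_l)\le\mathbb E\,V(U_{n_i})+5\sum_{j\ge i}e^{-|I_j|\varepsilon^2/2}.$$

Consider the event that the limit points of $L_{n_j}$ have diameter greater than $2\varepsilon$, or that $F_j$ occurs infinitely often. For every $i$, it is contained in the increasing union over $l$ of the events on the left. Letting $l\to\infty$ and then $i\to\infty$, Lemmas 1 and 5 bound its upper probability by $\gamma$. Let $b\downarrow0$ and use Lemma 1 again.

QED.

**Definition** A sequence of events $A_n\subset\Omega^n$ is *rare* if there is $c>0$ such that $\max_pp^n(A_n)\le e^{-cn}$ for all large $n$.

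**Theorem 3 (Convergence of Averages Excludes Rare Events)** Let $P$ be an exchangeable convex non-additive probability on $\Omega^\infty$, with $\Omega$ finite. Take countably many rare sequences. Let $\mathcal G$ be the event that $L_n$ converges and that each of these sequences occurs only finitely often. Then
$$P(\mathcal G)=P(S_n\text{ converges})=1-\gamma .$$

[For example, suppose the averages converge with probability one, and consider any betting system with stakes $\sigma_k\in[-1,1]$ that depend on the earlier draws. The events $\{|\sum_{k\le n}\sigma_k(X_k-S_n)|>\varepsilon n\}$ are rare, by the Hoeffding-Azuma inequality. So, with probability one, the system's average profit at the price $\lim S_n$ tends to zero.]

Proof. The event in Lemma 6 contains $\mathcal N$. With Lemma 4, this gives $V(\mathcal N)=\gamma$. Call a Borel set $A$ *negligible* if $V(A\cup\mathcal N)=\gamma$. If $A$ and $A'$ are negligible, then
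$$V(A\cup A'\cup\mathcal N)\le V(A\cup\mathcal N)+V(A'\cup\mathcal N)-V(\mathcal N)=\gamma .$$
By Lemma 1, countable unions of negligible sets are negligible. The events in Lemma 6 and their Borel subsets are negligible.

Let $(A_n)$ be rare, with constant $c$. For $n=2^l$, let $A^*_l\subset\Omega^n$ be the union of the events $A_h$ with $n/2<h\le n$. For large $l$, every iid law gives it probability at most $e^{-cn/3}$. Choose $\delta=2^{-k}$ so small that
$$\delta\log(m/\delta)-\log(1-\delta)\le c/6 .$$
For $l\ge k$, let $F^*_l$ be the projection of $A^*_l$ on the dates in $(\delta n,n]$.

Given $p$, let $\tilde p(\omega)=(1-\delta)p(\omega)+\delta/m$. Each word in $F^*_l$ extends to a word in $A^*_l$, so
$$\tilde p^{\,n}(A^*_l)\ge(\delta/m)^{\delta n}(1-\delta)^n\,p^\infty(F^*_l).$$
Thus $p^\infty(F^*_l)\le e^{-cn/6}$ for all $p$, once $l$ is large. Apply Lemma 6 to each of the $k$ residue classes of $l$ modulo $k$. It follows that the event "$A_n$ occurs infinitely often" is negligible.

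Lemma 6 with empty $F_j$ shows that divergence of $L_{2^j}$ is negligible. For each rational $\varepsilon>0$, the events
$$\{\|L_n-L_h\|>\varepsilon\text{ for some }h\in[n/2,n]\}$$
are rare, by Hoeffding's inequality. Hence divergence of $L_n$ is negligible too.

We conclude that $\mathcal G^c$ is negligible. Since $\mathcal N\subset\{S_n\text{ diverges}\}\subset\mathcal G^c$, all three sets have upper probability $\gamma$.

QED.

**Definition** For a prior $q$, let $q_k$ be the conditional distribution of $X_k$ given the earlier draws. Let $\Lambda_q$ be the event that $L_n$ converges to some $p$ and
$$\frac1n\sum_{k\le n}\|q_k-p\|\to0 .$$
On this event we say that $q$ *learns on average*. The displayed condition is equivalent to $q_k\to p$ outside a set of dates of density zero.

This mode of convergence is the one studied by Lehrer and Smorodinsky (1996). The passage from likelihood ratios to forecasts in the next proof is a version of their criterion for merging. Let $\lambda$ be the uniform mixture of all iid laws, whose forecasts $\lambda_k$ are given by Laplace's rule of succession.

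**Theorem 4 (Equivalence of the Law of Large Numbers and Learning on Average)** Let $P$ be an exchangeable convex non-additive probability on $\Omega^\infty$, with $\Omega$ finite. Then
$$\inf_{q\in C(P)}q(\Lambda_q)=P(S_n\text{ converges}).$$
Moreover, the following are equivalent:

(i) $P(S_n\text{ converges})=1$;

(ii) $q(\Lambda_q)=1$ for every $q\in C(P)$;

(iii) $\max_{q\in C(P)}D_n(q\|\lambda)/n\to0$;

(iv) $w_n\to0$.

Proof. The averages converge on $\Lambda_q$, which gives one inequality. For the other, recall that $\lambda$ gives equal probability to all empirical distributions of length $n$. Therefore $p^n(y)\le(n+1)^m\lambda(y)$ for every $p$ and every $y\in\Omega^n$. For any $q$ and $\varepsilon>0$, the event
$$A_n(q,\varepsilon)=\{y\in\Omega^n:q(y)>e^{\varepsilon n}\lambda(y)\}$$
thus has probability at most $(n+1)^me^{-\varepsilon n}$ under every iid law.

Fix $q\in C(P)$ and let $R_n=q(X_1,\dots,X_n)/\lambda(X_1,\dots,X_n)$. Apply Theorem 3 to the sequences $A_n(q,\varepsilon)$ with rational $\varepsilon$. With $q$-probability at least $P(S_n\text{ converges})$, we find that $L_n$ converges to some $p$ and $\limsup_n(\log R_n)/n\le0$.

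Put $h_k=1-\sum_\omega\sqrt{q_k(\omega)\lambda_k(\omega)}$. Under $q$, the process $R_n^{-1/2}\prod_{k\le n}(1-h_k)^{-1}$ is a nonnegative martingale, so it is almost surely bounded. Hence
$$\sum_{k\le n}h_k\le\tfrac12\log R_n+O(1).$$
On the event just described this sum is $o(n)$, and $\lambda_k\to p$. Since $\|q_k-\lambda_k\|^2\le8h_k$, the prior $q$ learns on average almost surely on that event. This proves the identity, and with it the equivalence of (i) and (ii).

Suppose (i), so that $\gamma=0$. Let $q^{(n)}$ attain the maximum in (iii). By exchangeability, (1) and (5), we have $V(A_n(q^{(n)},\varepsilon))\to0$. Since $\lambda(y)\ge(n+1)^{-m}m^{-n}$, it follows that $D_n(q^{(n)}\|\lambda)/n\le\varepsilon+o(1)$. This proves (iii).

By Theorem 2, (iii) implies (iv). Finally, (iv) and (4) give $\gamma=0$, which is (i) by Theorem 3.

QED.

Convexity cannot be dropped. Let $\Omega=\{0,1\}$, and let $P$ be the lower envelope of all laws under which the draws are fair and pairwise independent. Then $P$ is exchangeable, and these laws form its core. Under each of them $S_n\to1/2$ almost surely, and $w_n=0$.

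Now take independent fair bits $\xi_0,\xi_1,\dots$, and let $X_k$ be the sum modulo 2 of those $\xi_j$ for which the $j$-th binary digit of $k$ is one. This law $q$ is in the core. Unless $k$ is a power of two, $X_k$ is determined by the earlier draws, so $q(\Lambda_q)=0$. Adding any fixed sequence modulo 2 gives another prior. On $\Omega^n$ these priors have entropy at most $\log(2n)$ and their average is uniform, so $\rho_n\to\log2$. Thus Theorems 2 and 4 both fail for this $P$.

Finiteness of $\Omega$ matters as well. Take independent uniform draws on $[0,1]$, observed exactly, and allow any one of them to be replaced arbitrarily. The averages converge, but a prior may use the first draw to encode all the later ones.

Nor can the exceptional dates be removed. Consider Dempster's (1966) model of one urn. Take independent uniform variables $u_i$ on $[0,1]$, and let $\mathcal K$ be the random set of sequences $(1_{\{u_i\le t\}})_{i\ge1}$, $t\in[0,1]$. For cylinder sets put $V(A)=\Pr(\mathcal K\cap A\ne\emptyset)$. This defines an exchangeable convex $P$ whose core contains every iid law. Only $n+1$ words of length $n$ occur in $\mathcal K$, so $w_n\to0$ and (i) holds.

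Starting from $[1/3,2/3]$, choose nested closed intervals as follows. At stage $j$, fix a date $n_j$ so large that, with probability at least $1-2^{-j}$, one of $u_1,\dots,u_{n_j}$ lies inside the current interval. When this happens, pass to a nondegenerate subinterval of values $t$ for which the first $n_j$ draws have an even sum. A value of $t$ in all the intervals selects a member of $\mathcal K$, whose law is in the core. Its forecasts at the dates $n_j$ become certain, although the limiting frequency lies in $[1/3,2/3]$.

We turn to the updating rule used by Dow and Werlang (1993). In terms of the conjugate, the Dempster-Shafer rule is $V(A\mid B)=V(A\cap B)/V(B)$. They conditioned on the sample average, while we condition on the full history. Write $v(y)$ for the upper probability of a history $y$. The upper forecast of $\omega$ after $y$ is then $V(\omega\mid y)=v(y\omega)/v(y)$. Put
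$$\Sigma_n=\sum_{y\in\Omega^n}v(y).$$
This is the sum of Shtarkov (1987), taken over the core.

**Definition** The Dempster-Shafer rule *learns $p$ on average* if, $p^\infty$-almost surely and for each $\omega$ with $p(\omega)>0$,
$$\frac1n\sum_{k\le n}\big|V(\omega\mid X_1,\dots,X_{k-1})-p(\omega)\big|\to0 .$$

**Theorem 5 (Learning with the Dempster-Shafer Rule)** Let $P$ be an exchangeable convex non-additive probability on $\Omega^\infty$, with $\Omega$ finite, whose core contains every iid law. The Dempster-Shafer rule learns every $p$ on average if and only if $\log\Sigma_n=o(n)$.

Proof. Let $L_y$ be the empirical distribution of a word $y\in\Omega^n$. The core contains the iid law with marginal $L_y$, and $v$ is constant on the rearrangements of $y$. Hence
$$e^{-nH(L_y)}\le v(y)\le\Sigma_n(n+1)^me^{-nH(L_y)}.\tag{7}$$

Suppose $\log\Sigma_n=o(n)$. After a history $y\in\Omega^n$, the updated belief about the remaining draws is convex and exchangeable. Its core contains an exchangeable law $q^y$, as Dow and Werlang observed: average any member over permutations of more and more draws, and take a limit point.

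For $z\in\Omega^n$ we have $q^y(z)\le v(yz)/v(y)$. By (7), the $q^y$-probability that the next $n$ draws have empirical distribution $\ell$ is at most
$$\Sigma_{2n}(2n+1)^m\exp\Big(-n\Big[2H\Big(\frac{L_y+\ell}2\Big)-H(L_y)-H(\ell)\Big]\Big).$$
Entropy is strictly concave, so this empirical distribution concentrates at $L_y$, uniformly in $y$. Its expectation is the one-draw marginal of $q^y$. Therefore $V(\omega\mid y)\ge L_y(\omega)-o(1)$, uniformly in $y$.

Now work almost surely under $p^\infty$. For $p(\omega)>0$, put
$$\zeta_k(\omega)=\log\big(V(\omega\mid X_1,\dots,X_{k-1})/p(\omega)\big).$$
These variables are bounded above, and we have just shown that their negative parts tend to zero. By (7),
$$\sum_{k\le n}\zeta_k(X_k)=\log\frac{v(X_1,\dots,X_n)}{p^n(X_1,\dots,X_n)}\le\log\Sigma_n+m\log(n+1)+nD(L_n\|p)=o(n).$$
So $\sum_{k\le n}\zeta_k^+(X_k)=o(n)$. The strong law for bounded martingale differences gives $\sum_{k\le n}\sum_\omega p(\omega)\zeta_k^+(\omega)=o(n)$. Thus $\sum_{k\le n}|\zeta_k(\omega)|=o(n)$, and the rule learns $p$ on average.

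Conversely, suppose the rule learns every $p$ on average, but $\log\Sigma_n\ge cn$ along a subsequence, with $c>0$. Along it there are words $y_n$ with
$$v(y_n)\ge(n+1)^{-m}e^{cn-nH(L_{y_n})},$$
and we may suppose $L_{y_n}\to p$. Choose a sequence $x$ with entries in the support of $p$, along which the frequencies converge to $p$ and the rule learns $p$. The inequality $\log s\le s-1$ gives $\log v(x_1,\dots,x_h)\le-hH(p)+o(h)$.

Fix $\delta\in(0,1)$ and let $h=\lfloor(1-\delta)n\rfloor$. For large $n$, some rearrangement of $y_n$ begins with $x_1,\dots,x_h$. So $v(y_n)\le v(x_1,\dots,x_h)$, which gives $c\le\delta H(p)$. This is false for small $\delta$.

QED.

Taking $\mu=v/\Sigma_n$ shows that $\rho_n\le(\log\Sigma_n)/n$. By Theorems 2 and 4, the condition of Theorem 5 therefore implies the law of large numbers. It holds in Dempster's model, where $\Sigma_n=n+1$.

The condition is strictly stronger than the law of large numbers. Enlarge Dempster's set $\mathcal K$ by allowing up to $R$ draws to be changed, where $R$ is independent of the $u_i$ and $\Pr(R\ge r)=1/r$ for $r=1,2,\dots$. The enlarged set contains at most $N_n=\min\{2^n,(n+1)^{R+1}\}$ words of length $n$. Hence $w_n\le\mathbb E\sqrt{2\log N_n/n}\to0$, and every prior learns on average. But $v(y)\ge1/n$ for every $y\in\Omega^n$, so $\Sigma_n\ge2^n/n$ and the Dempster-Shafer rule fails to learn some $p$.

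We leave open the exact cost of uncertainty that does not disappear. Let $P$ be exchangeable and convex on $\{0,1\}^\infty$, and suppose that with probability one the limit points of $S_n$ lie in a fixed interval of length $\delta$. We do not know whether $\limsup_n\rho_n\le\delta\log2$. Theorem 4 settles the case $\delta=0$.

## References

Cover, Thomas M. and Joy A. Thomas (2006), *Elements of Information Theory*, second edition. Wiley: Hoboken.

de Cooman, Gert and Enrique Miranda (2007), "Symmetry of Models versus Models of Symmetry", in W. Harper and G. Wheeler eds., *Probability and Inference*. College Publications: London. Also arXiv:0801.1966.

de Cooman, Gert, Erik Quaeghebeur and Enrique Miranda (2009), "Exchangeable Lower Previsions", *Bernoulli* 15: 721-735.

de Finetti, Bruno (1937), "La prévision: ses lois logiques, ses sources subjectives", *Annales de l'Institut Henri Poincaré* 7: 1-68.

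Dempster, Arthur P. (1966), "New Methods for Reasoning Towards Posterior Distributions Based on Sample Data", *Annals of Mathematical Statistics* 37: 355-374.

Dow, James and Sérgio R. C. Werlang (1992), "Uncertainty Aversion, Risk Aversion and the Optimal Choice of Portfolio", *Econometrica* 60: 197-204.

Dow, James and Sérgio R. C. Werlang (1993), "Laws of Large Numbers for Non-additive Probabilities", Ensaios Econômicos da EPGE nº 226, Getulio Vargas Foundation.

Edmonds, Jack (1970), "Submodular Functions, Matroids, and Certain Polyhedra", in *Combinatorial Structures and Their Applications*. Gordon and Breach: New York.

Ellsberg, Daniel (1961), "Risk, Ambiguity and the Savage Axioms", *Quarterly Journal of Economics* 75: 643-669.

Epstein, Larry G. and Martin Schneider (2007), "Learning under Ambiguity", *Review of Economic Studies* 74: 1275-1303.

Epstein, Larry G. and Kyoungwon Seo (2010), "Symmetry of Evidence without Evidence of Symmetry", *Theoretical Economics* 5: 313-368.

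Epstein, Larry G. and Kyoungwon Seo (2015), "Exchangeable Capacities, Parameters and Incomplete Theories", *Journal of Economic Theory* 157: 879-917.

Hoeffding, Wassily (1963), "Probability Inequalities for Sums of Bounded Random Variables", *Journal of the American Statistical Association* 58: 13-30.

Lehrer, Ehud and Rann Smorodinsky (1996), "Compatible Measures and Merging", *Mathematics of Operations Research* 21: 697-706.

Maccheroni, Fabio and Massimo Marinacci (2005), "A Strong Law of Large Numbers for Capacities", *Annals of Probability* 33: 1171-1178.

Marinacci, Massimo (1999), "Limit Laws for Non-additive Probabilities and Their Frequentist Interpretation", *Journal of Economic Theory* 84: 145-195.

Marinacci, Massimo (2002), "Learning from Ambiguous Urns", *Statistical Papers* 43: 143-151.

Marinacci, Massimo and Filippo Massari (2019), "Learning from Ambiguous and Misspecified Models", *Journal of Mathematical Economics* 84: 144-149.

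Massari, Filippo and Jonathan Newton (2020), "When Does Ambiguity Fade Away?", *Economics Letters* 194.

Müller, Alfred (2001), "Stochastic Ordering of Multivariate Normal Distributions", *Annals of the Institute of Statistical Mathematics* 53: 567-575.

Schmeidler, David (1989), "Subjective Probability and Expected Utility without Additivity", *Econometrica* 57: 571-587.

Shapley, Lloyd S. (1971), "Cores of Convex Games", *International Journal of Game Theory* 1: 11-26.

Shtarkov, Yuri M. (1987), "Universal Sequential Coding of Single Messages", *Problems of Information Transmission* 23: 175-186.

Slepian, David (1962), "The One-Sided Barrier Problem for Gaussian Noise", *Bell System Technical Journal* 41: 463-501.

Sudakov, Vladimir N. (1971), "Gaussian Random Processes and Measures of Solid Angles in Hilbert Space", *Soviet Mathematics Doklady* 12: 412-415.

Vapnik, Vladimir N. and Alexey Ya. Chervonenkis (1971), "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities", *Theory of Probability and Its Applications* 16: 264-280.

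Zimper, Alexander (2011), "Do Bayesians Learn Their Way Out of Ambiguity?", *Decision Analysis* 8: 269-285.
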